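# A Dimension Threshold for Filtering Label Noise in Learned Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

TopoFilter (Wu et al., 2020) checks noisy labels against their nearest neighbors in a latent space. That space is learned from the labels being checked, yet the existing theory treats it as fixed. We ask whether the filter is still correct when the representation may depend on the noise arbitrarily, provided it distorts distances by a bounded factor. For $d$-dimensional data and $m$-dimensional features, the answer changes at $m=d+1$ and again at $m=2d+1$. With $n$ samples and $k$ neighbors, the worst-case number of filtering mistakes is zero for $m=d$. It has order $nk^{-(2d+1-m)/d}$ for $d<m\le 2d$, up to a factor $\log k$ when $m=d+1$. It has order $n$ for $m\ge 2d+1$. These orders hold for every distortion bound greater than one. For wider features, a representation of bounded distortion can dictate the filter's decision on almost every sample. Finally, we prove that weighting the neighbors by distance removes the failure in every latent dimension.

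## 1 Introduction

A common defense against label noise is to train a network, look at each sample's neighbors in feature space, and discard the samples that disagree with them. TopoFilter [20] does this in two steps. It keeps the largest connected component of each class in the $k$-nearest neighbor (KNN) graph, and then applies a vote with threshold $\zeta$. Its analysis bounds the *minimum purity*, the *average purity* and the *abundancy* of the collected data.

That analysis takes the features to be an i.i.d. sample, independent of the label flips. In the algorithm, they come from a network that has been fitted to those flips. Wu et al. argue that their assumptions are mild enough to cover such a skewed representation, and they find that accuracy depends little on the feature dimension. Clearly some restriction is needed, since a network that sends each noisy class to a single point defeats the filter. But suppose the network changes no distance by more than one percent. *Can it still hide the noise from the filter?*

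We show that it can hide a positive fraction exactly when the latent dimension $m$ exceeds twice the data dimension $d$. The reason is geometric. Clean and corrupted samples are interleaved at scale $n^{-1/d}$, so a Lipschitz map can only pull them apart by about that much. The KNN radius is $k^{1/d}$ times larger. A vote can therefore be biased only if many samples lie in a thin shell around the boundary of the KNN ball. Bending a patch of data onto a sphere takes $d+1$ dimensions. The points equidistant from that patch form the axis of the sphere, which has dimension $m-d-1$. A second full patch of data fits on the axis when $m-d-1\ge d$.

We turn this picture into three results.

1. **Two critical dimensions.** We determine the worst-case number of mistakes for every $m$. The minimum purity guarantee holds uniformly over representations when $m=d$, and is lost at $m=d+1$. The average purity and abundancy guarantees hold uniformly up to $m=2d$. From $m=2d+1$ on, a positive fraction of the decisions can be wrong.
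2. **Memorization.** For $m\ge 2d+1$, a representation of bounded distortion can prescribe the filter's output on all but an $O(e^{-(m-d-1)/18})$ fraction of the data.
3. **A repair.** If each neighbor's weight falls linearly to zero at the KNN radius, all the guarantees hold for every $m$.

The positive results hold for all representations at once. They thus apply at every epoch of training during which the distortion bound holds.

**Related works.** Removing samples by a neighbor vote goes back to Wilson [19]. Gao et al. [9] and Reeve and Kabán [16] analyze KNN rules under label noise. Bahri et al. [2] prove rates for a KNN filter that they run on learned features. Like [20], all these analyses assume fixed features.

Consistency results for data-dependent metrics appear in Stone [17], in [6, Ch. 26] and in Biau et al. [4]. The closest work on our question is Hatko's thesis [10]. It proves consistency for families of distances chosen independently of the sample, discusses why Stone's argument does not cover a choice based on the labels, and handles that case by splitting the sample. We allow a nonlinear map, chosen from an infinite-dimensional class after all labels are seen. To our knowledge, neither a consistency theorem nor a dimension threshold was known for this class. Some network designs enforce bounded distortion explicitly [3, 14].

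The sphere and its axis come from discrete geometry. They are a variant of Lenz's construction [8]. A circle and its axis give quadratically many "favourite distances" in $\mathbb R^3$, which is impossible in the plane [1, 18]. That is the combinatorial counterpart of our case $d=1$. Our proofs also borrow the double counting of Kővári, Sós and Turán [13], a lattice animal bound as in [5], logarithmic twists as in [12], and the disc theorem [15, 11]. The linear weights are due to Dudani [7]; our contribution there is the uniform guarantee.

## 2 Method

We study the selection step of TopoFilter together with a tapered variant. Let $\varphi$ be the representation, $v_j$ the inputs, $x_j=\varphi(v_j)$ their features, and $\tilde y_j$ their noisy labels. Two samples are adjacent in the KNN graph if either is among the other's $k$ nearest neighbors. A sample is not its own neighbor, and ties may be broken in any way.

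> **Algorithm 1: TopoFilter and its tapered variant**
>
> 1. Build the KNN graph on $x_1,\dots,x_n$. Let $G_i$ be the subgraph induced by noisy label $i$.
> 2. Keep the largest connected component of each $G_i$.
> 3. For each kept $x_j$, find its $k$ nearest kept neighbors. Let $R_j$ be the distance to the $k$-th.
> 4. Give neighbor $x_l$ the weight $1$ (*TopoFilter*) or $R_j-|x_l-x_j|$ (*tapered*).
> 5. Collect $j$ if the label $\tilde y_j$ carries at least a fraction $\zeta$ of the weight.

### 2.1 Theoretical Guarantees and Their Limits

**Notations.** The pairs $(v_j,y_j)\in V\times\{0,1\}$ are i.i.d., where $V=[0,1]^d$ and $v_j$ has density $f$. Label $i$ is changed to $i'$ with probability $\tau_{ii'}$, independently of everything else. The clean and noisy posteriors are related by
$$\tilde\eta_i=(1-\tau_{01}-\tau_{10})\eta_i+\tau_{1-i,i}.$$
Put $\tau=\min(\tau_{01},\tau_{10})$, so that $\tilde\eta_i\ge\tau$, and put $r=(k/n)^{1/d}$.

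For $m\ge d$, let $\Phi(D,m)$ be the set of maps $\varphi:V\to\mathbb R^m$ with
$$|v-w|\le|\varphi(v)-\varphi(w)|\le D|v-w|\qquad\text{for all }v,w\in V.$$
The *distortion* of a map is the ratio of its upper and lower Lipschitz constants. The algorithm is scale invariant, so $\Phi(D,m)$ represents all maps of distortion at most $D$.

For $v\in V$, consider the $k$ samples other than $v$ whose features are nearest to $\varphi(v)$. Let $R_\varphi(v)$ be the distance to the $k$-th, and $\hat\eta_\varphi(v)$ the fraction with label $1$. Let $\mathcal C_\varphi$ be the output of TopoFilter.

We write "w.h.p." for "with probability tending to one as $n\to\infty$". Constants $c,C>0$ may change from line to line, and never depend on $n$, $k$ or $\varphi$. A *flat* is an affine subspace.

**Assumptions.**

- **A1:** $f$ is continuous and $0<a\le f\le b$.
- **A2:** $\eta_1$ is continuous and attains the values $0$ and $1$.
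- **A3:** $\tau_{01},\tau_{10}\in(0,\frac12)$ and $\max(\tau_{01},\tau_{10})<\zeta<1-\max(\tau_{01},\tau_{10})$.
- **A4:** $k/\log n\to\infty$ and $k/n\to0$.

**Definition 1 (Purity and mistakes).** The purity of sample $j$ is
$$\pi_j=P(y_j=\tilde y_j\mid v_j,\tilde y_j)=h_{\tilde y_j}(\tilde\eta_{\tilde y_j}(v_j)),\qquad h_i(t)=\frac{\tau_{ii}(t-\tau_{1-i,i})}{(1-\tau_{01}-\tau_{10})\,t}.$$
The minimum purity $\ell(\mathcal C)$ and the average purity of a set $\mathcal C$ are the minimum and the mean of $\pi_j$ over $\mathcal C$. Its abundancy is $|\mathcal C|/n$. The *ideal set* is
$$\mathcal C^*=\{j:\tilde\eta_{\tilde y_j}(v_j)\ge\zeta\}.$$
A *$\gamma$-mistake* is an index $j\in\mathcal C_\varphi\triangle\,\mathcal C^*$ with $|\tilde\eta_{\tilde y_j}(v_j)-\zeta|\ge\gamma$. Let $\mathrm{Err}_\gamma$ be the largest number of $\gamma$-mistakes over all $\varphi\in\Phi(D,m)$.

Since $h_i$ is increasing, $\mathcal C^*$ consists of the purest samples of each class. The maximum over $\varphi$ is taken after the data and the noise have been drawn.

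**Theorem 1 (Two critical dimensions).** *Fix $m\ge d\ge1$ and $D>1$. There is $\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0]$, w.h.p.:*

1. *If $m=d$, then $\mathrm{Err}_\gamma=0$.*
2. *If $m=d+1$, then $c\,n/k\le \mathrm{Err}_\gamma\le C\,(n/k)\log k$.*
3. *If $d+2\le m\le 2d$, then $c\,nk^{-(2d+1-m)/d}\le \mathrm{Err}_\gamma\le C\,nk^{-(2d+1-m)/d}$.*
4. *If $m\ge2d+1$, then $\mathrm{Err}_\gamma\ge cn$.*

The upper bounds extend to all $\gamma>0$ by monotonicity.

**Sketch of Proof.** Full proofs are in the appendix. We first show that, under our assumptions, the component step removes nothing. Everything then rests on the vote.

**Lemma 1 (Connectivity).** *There is $\Lambda>1$, independent of $m$, such that w.h.p. the following holds for all $m$ and all $\varphi\in\Phi(D,m)$. Both $G_0$ and $G_1$ are connected, and $r/\Lambda<R_\varphi(v)\le\Lambda r$ for all $v\in V$.*

Next, a biased vote forces a large part of the data into a thin shell.

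**Lemma 2 (Heavy shell).** *For each $\gamma>0$ there is a constant $A$ such that w.h.p., for all $\varphi\in\Phi(D,m)$ and all $v$ with $|\hat\eta_\varphi(v)-\tilde\eta_1(v)|\ge\gamma$,*
$$\operatorname{vol}\Big\{w\in V:\ \big||\varphi(w)-\varphi(v)|-R_\varphi(v)\big|\le An^{-1/d}\Big\}\ge\frac{\gamma}{2b}\,r^d .$$

The central step is deterministic. It says that the centers of heavy shells line up.

**Lemma 3 (Common axis).** *Given $m\ge d$ and $K,\Lambda,\theta>0$, there are $\delta_0,c,C>0$ with the following property. Let $\nu$ be a measure on $\mathbb R^m$ with $\nu(\mathbb R^m)\le K$ and $\nu(B(z,t))\le Kt^d$ for all $z,t$. Let $0<\delta\le\delta_0$. Let $X\subset\mathbb R^m$ be finite and nonempty, and suppose each $x\in X$ has a radius $R_x\in[0,\Lambda]$ such that*
$$S_x=\{z:\ \big||z-x|-R_x\big|\le\delta\}\quad\text{satisfies}\quad\nu(S_x)\ge\theta.$$
*Then $m>d$, and at least $c|X|$ points of $X$ lie within $C\delta$ of a single flat of dimension $m-d-1$.*

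It remains to count the samples that a representation can bring near such flats. Partition $V$ into congruent cubes of side between $r$ and $2r$, called *blocks*.

**Lemma 4 (Sparse axis).** *Fix $A$ and an integer $0\le p\le m$. W.h.p. the following holds for every $\varphi\in\Phi(D,m)$ and every choice of one $p$-flat per block. At most $C(n/k)(k^{p/d}+\log k)$ samples have their feature within $An^{-1/d}$ of the flat of their block.*

These lemmas give the upper bounds. For the lower bounds, we use slow rotations to place one small patch of data on a sphere and another along its axis, at almost no cost in distortion. We then push the samples of one label slightly into the sphere. $\square$

**Corollary 1 (Purity and abundancy).** *All limits below are in probability, and $\varphi$ ranges over $\Phi(D,m)$.*

1. *If $m=d$, then $\inf_\varphi\ell(\mathcal C_\varphi)\ge\min_ih_i(\zeta)-o(1)$, where $\min_i h_i(\zeta)>0$. If $m>d$ and $D$ is a sufficiently large constant, then $\inf_\varphi\ell(\mathcal C_\varphi)\to0$.*
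2. *If $m\le2d$ and the sets $\{\tilde\eta_i=\zeta\}$ have volume zero, then $\sup_\varphi|\mathcal C_\varphi\triangle\,\mathcal C^*|/n\to0$. Hence the average purity and abundancy of $\mathcal C_\varphi$ approach those of $\mathcal C^*$, uniformly in $\varphi$.*

The same threshold governs KNN regression at new inputs.

**Corollary 2 (Consistency on learned features).** *For each $D>1$, the quantity $\sup_{\varphi\in\Phi(D,m)}\int_V|\hat\eta_\varphi-\tilde\eta_1|f$ tends to zero in probability if and only if $m\le2d$.*

Above the threshold, additional latent dimensions let the failure spread to nearly the whole sample.

**Theorem 2 (Memorization).** *Let $m\ge2d+1$ and $\kappa=\min(\zeta,1-\zeta)$. There is a constant $D_0$ such that w.h.p. some set $J$ of samples has size*
$$|J|\ge\Big(1-\frac{30\,b^2}{a\tau\kappa}\,e^{-(m-d-1)/18}\Big)n$$
*and the following property. For every $T\subseteq J$ there is $\varphi\in\Phi(D_0,m)$ with $\mathcal C_\varphi\cap J=T$.*

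With $T=J$, the filter accepts every label in $J$. With $T$ the corrupted part of $J$, it keeps the noise and drops the clean data. By comparison, a real-valued function that fits the noisy labels needs a Lipschitz constant of order at least $n^{1/d}$, because opposite labels occur within distance $O(n^{-1/d})$. The constant $D_0$ does not grow with $n$ or $k$.

Both lower bounds exploit the jump in weight at the boundary of the KNN ball. Removing the jump is enough.

**Theorem 3 (Tapered guarantee).** *Fix $D$ and $\gamma>0$. W.h.p. the tapered filter makes no $\gamma$-mistake, simultaneously for all $m$ and all $\varphi\in\Phi(D,m)$.*

**Remark on scope.** The failures come from dependence on the labels. If $\varphi$ and the tie-breaking use only the inputs, Lemma 1 and Hoeffding's inequality rule out $\gamma$-mistakes w.h.p. for every $m$.

Our results are asymptotic and we have not optimized the constants. The lower bounds show that bad representations exist, not that gradient descent finds them. We treat connected support and growing $k$. For separated clusters, or for the small constant $k$ used in the experiments of [20], the component step can remove noise on its own.

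## 3 Conclusion

A representation that nearly preserves all distances can still conceal label noise from a neighbor vote. It can do so on a positive fraction of the data precisely when the latent dimension exceeds twice the data dimension. Wide feature layers on low-dimensional data fall in this range. The tapered vote uses the same neighbors as the plain vote and stays correct at every width. We leave open the factor $\log k$ at $m=d+1$, and whether training objectives that reward neighbor agreement produce heavy shells in practice.

## Appendix A: Proofs of the Guarantees

We use the following counting fact. For each fixed $t>0$, w.h.p.
$$\text{every }B(v,tr),\ v\in V,\text{ contains at most }C_0t^dk\text{ samples and at least }c_0t^dk\text{ of each label.}\tag{1}$$
Here $c_0,C_0$ depend only on $d,a,b,\tau$. To see this, partition $V$ into cubes of diameter between $tr/2$ and $tr$. There are $O(n/k)$ of them. By Chernoff's bound, each label count in each cube is within a factor two of its mean, except with probability $2e^{-ck}$. A union bound and A4 give (1).

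### A.1 Connectivity and Heavy Shells

**Proof of Lemma 1.** By (1), for large $\Lambda$ every $B(v,r/\Lambda)$ contains fewer than $k$ samples, and every $B(v,\Lambda r/D)$ contains at least $k+1$. The two Lipschitz bounds then give $r/\Lambda<R_\varphi(v)\le\Lambda r$. In particular, samples within input distance $r/(\Lambda D)$ are adjacent.

Take two samples with label $i$. Mark points on the segment between them at spacing at most $r/(2\Lambda D)$. By (1), each mark has a sample of label $i$ within $r/(4\Lambda D)$. These samples form a walk in $G_i$ joining the original two. $\square$

For a constant $M\ge1$, partition $V$ into congruent *small cubes* of side $s$, with $M\le ns^d\le2M$. Let $n(Q)$ be the number of samples in a small cube $Q$, and put
$$e(Q)=\Big|\sum_{v_l\in Q}(\tilde y_l-\tilde\eta_1(v_l))\Big|+\Big|n(Q)-n\int_Qf\Big|.$$
The next lemma does not involve $\varphi$. This is why our bounds are uniform.

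**Lemma 5 (Balance).** *For each $\varepsilon>0$ there is $M$ such that w.h.p., for all $v\in V$, the sum of $e(Q)$ over the small cubes meeting $B(v,\Lambda r)$ is at most $\varepsilon k$.*

**Proof.** Since $s/r\to0$, it suffices to treat the at most $n$ balls of radius $(\Lambda+1)r$ around the centers of small cubes. For large $n$, each meets at most $Ck/M$ small cubes, with $C$ independent of $M$.

First let the sample size be Poisson with mean $n$. Then the $e(Q)$ are independent. Both terms of $e(Q)$ have second moment at most $2bM$. So the sum for one ball has mean at most $Ck/\sqrt M$, which is below $\varepsilon k/2$ for large $M$. Fix such an $M$.

Since $e(Q)\le2n(Q)+2bM$, the $e(Q)$ have uniformly bounded exponential moments. By Bernstein's inequality, the sum exceeds $\varepsilon k$ with probability at most $e^{-ck}$. Conditioning on the sample size being $n$ costs a factor $O(\sqrt n)$. The total failure probability is $O(n^{3/2}e^{-ck})=o(1)$. $\square$

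**Proof of Lemma 2.** Apply Lemma 5 with $\varepsilon=\gamma/4$, and set $A=D\sqrt d\,(2M)^{1/d}$. The image of each small cube then has diameter at most $An^{-1/d}$. Let $S$ be the set in the statement.

The neighbors of $v$ lie in $B(v,\Lambda r)$, and $\tilde\eta_1$ is uniformly continuous. Therefore
$$\Big|\sum_{l\text{ a neighbor of }v}(\tilde y_l-\tilde\eta_1(v_l))\Big|\ge(\gamma-o(1))k .$$
Split this sum over the small cubes meeting $B(v,\Lambda r)$.

- If $\varphi(Q)$ lies in the open KNN ball, $Q$ contributes at most $e(Q)$, plus one if it contains $v$.
- If $\varphi(Q)$ misses the closed KNN ball, $Q$ contributes nothing.
- Otherwise $Q\subseteq S$, and $Q$ contributes at most $n(Q)\le e(Q)+bn\operatorname{vol}Q$.

Hence $(\gamma-o(1))k\le1+\gamma k/4+bn\operatorname{vol}S$. This gives the claim for large $n$. $\square$

### A.2 The Centers of Heavy Shells

**Proof of Lemma 3.** *Step 1: a heavy shell cannot concentrate near a $d$-flat.* We claim that for every $d$-flat $F$ and every $t\in[\delta,1]$,
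$$\nu\{z\in S_x:\operatorname{dist}(z,F)\le t\}\le C\sqrt t.\tag{2}$$
Let $z$ be in this set, and let $z_F,x_F$ be the projections of $z,x$ onto $F$. Then $\big||z_F-x|-R_x\big|\le2t$. Put $\rho^2=\max(R_x^2-|x-x_F|^2,0)$. By Pythagoras, $\big||z_F-x_F|^2-\rho^2\big|\le Ct$, and so $\big||z_F-x_F|-\rho\big|\le C\sqrt t$.

Thus $z$ is within $C\sqrt t$ of a fixed $(d-1)$-sphere of radius $\rho\le\Lambda$. That neighborhood is covered by $Ct^{-(d-1)/2}$ balls of radius $C\sqrt t$. Each has measure at most $Ct^{d/2}$, which proves (2).

Fix $t\le 1$ so that the right side of (2) is at most $\theta/2$, and set $\delta_0=t$. If $m=d$, then (2) with $F=\mathbb R^m$ contradicts $\nu(S_x)\ge\theta$. Hence $m>d$.

*Step 2: many shells share a simplex.* Call $(z_0,\dots,z_{d+1})$ *spread* if each $z_l$ with $l\ge1$ is at distance more than $t$ from the affine hull of its predecessors. Each such hull lies in a $d$-flat. Choosing the points one at a time and using (2), we see that the spread tuples in $S_x^{d+2}$ have product measure at least $(\theta/2)^{d+2}$.

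The total product measure is at most $K^{d+2}$. Summing over $x$, we find one spread tuple that lies in $S_x^{d+2}$ for at least $(\theta/2K)^{d+2}|X|$ points $x\in X$.

*Step 3: the simplex determines the axis.* For this tuple, consider the affine map
$$L(x)=\big(|x-z_l|^2-|x-z_0|^2\big)_{l=1}^{d+1}.$$
Its linear part has rows $2(z_0-z_l)$. These have length at most $4(\Lambda+1)$, and their Gram determinant is at least $(2t)^{2(d+1)}$. So all $d+1$ singular values are at least some $c>0$.

It follows that $E=L^{-1}(0)$ is a flat of dimension $m-d-1$, and that $\operatorname{dist}(x,E)\le|L(x)|/c$. For each $x$ found in Step 2, all the $z_l$ lie in $S_x$, so $|L(x)|\le C\delta$. $\square$

**Proof of Lemma 4.** Use small cubes with $M=1$. Fix $\varphi$, a block $\Gamma$ and a $p$-flat $E$. Let
$$Z=\{w\in\Gamma:\operatorname{dist}(\varphi(w),E)\le An^{-1/d}\}.$$
The set $\varphi(\Gamma)$ has diameter $O(r)$. So there is a cubical grid in $E$, with mesh $s$ and $O(k^{p/d})$ nodes, such that every point of $\varphi(Z)$ is within $Cs$ of a node. Order the nodes along a Hamiltonian path of the grid. For each node within $Cs$ of $\varphi(Z)$, select one point of $Z$ whose image is that close to it.

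Now use the fact that $\varphi$ does not contract distances. Every point of $Z$ is within $2Cs$ of a selected point. Also, the polygonal path through the selected points, in order, has length $O(sk^{p/d})$. Hence $Z$ is covered by a connected union of at most $T=Ck^{p/d}$ small cubes, one of which meets $\Gamma$.

There are $O(k)$ small cubes meeting $\Gamma$. In a graph of bounded degree, a given vertex lies in at most $e^{CT}$ connected sets of size at most $T$. There are at most $n/k$ blocks. So the number of ways to choose one such union per block is at most $\exp(C(n/k)(T+\log k))$.

For a fixed choice, the number $N$ of samples covered is binomial with mean at most $2b(n/k)T$. It satisfies $P(N\ge y)\le\exp((e-1)\mathbb EN-y)$. Take $y=C'(n/k)(T+\log k)$ with $C'$ large, and apply a union bound. $\square$

### A.3 Proof of the Upper Bounds in Theorem 1

By Lemma 1, the vote is taken over the full sample. So every $\gamma$-mistake $j$ has $|\hat\eta_\varphi(v_j)-\tilde\eta_1(v_j)|\ge\gamma$.

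Fix $\varphi$ and a block containing a mistake. Restrict $r^{-d}\operatorname{vol}$ to the $(\Lambda+1)r$-neighborhood of the block in $V$, and let $\nu$ be its image under $\varphi/r$. This measure has bounded mass. It satisfies $\nu(B(z,t))\le Ct^d$, because the preimage of that ball has diameter at most $2tr$.

Let $X$ consist of the points $\varphi(v_j)/r$ for the mistakes $j$ in the block. By Lemma 2, the hypotheses of Lemma 3 hold with $\theta=\gamma/2b$ and $\delta=Ak^{-1/d}\to0$.

If $m=d$, this is a contradiction, so there are no mistakes. Otherwise, a fixed fraction of the mistakes in each block have features within $Cn^{-1/d}$ of a flat of dimension $p=m-d-1$. Lemma 4 gives
$$\mathrm{Err}_\gamma\le C(n/k)(k^{p/d}+\log k).$$
This is the upper bound in parts 2 and 3. $\square$

### A.4 Proof of Theorem 3

Fix $\varphi$ and $j$, and let $W(w)=\max(R_\varphi(v_j)-|\varphi(w)-\varphi(v_j)|,0)$. By Lemma 1, the tapered weight of sample $l$ is $W(v_l)$. The function $W$ is $D$-Lipschitz, is at most $\Lambda r$, and vanishes outside $B(v_j,\Lambda r)$. It is at least $r/(2\Lambda)$ on $B(v_j,r/(2\Lambda D))$. So (1) gives $\sum_{l\ne j}W(v_l)\ge crk$.

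On each small cube, replace $W$ by its value at the center. This changes it by at most $D\sqrt d\,s$. By Lemma 5 and (1),
$$\Big|\sum_{l\ne j}W(v_l)(\tilde y_l-\tilde\eta_1(v_l))\Big|\le\Lambda r(\varepsilon k+1)+Csk .$$
Since $s/r\to0$ and $\tilde\eta_1$ is uniformly continuous, the weighted vote differs from $\tilde\eta_1(v_j)$ by at most $\Lambda\varepsilon/c+o(1)$. This is below $\gamma$ for small $\varepsilon$. Neither the events nor the constants depend on $m$ or $\varphi$. $\square$

## Appendix B: Proofs of the Lower Bounds and Corollaries

### B.1 Bending the Data onto a Sphere and Its Axis

Let $m>d$ and $p=\min(m-d-1,d)$. We work in $\mathbb R^{d+1}\times\mathbb R^p\subseteq\mathbb R^m$ and write points as $z=(z',z'')$. Let $\iota$ embed $\mathbb R^d$ as the first $d$ coordinates.

A *gadget* is a bi-Lipschitz map $\psi=(\psi',\psi''):\mathbb R^d\to\mathbb R^{d+1}\times\mathbb R^p$, together with a closed ball $P$ in the interior of $B(0,2)$, such that:

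- **(G1)** $\psi(w)=\iota(w)$ for $|w|\ge2$.
- **(G2)** $\psi''(w)=0$ whenever $|\psi(w)|>1/2$.
- **(G3)** $|\psi|=1$ on $P$.
- **(G4)** $\operatorname{vol}\{w:|\psi(w)|\le1/4,\ |\psi'(w)|\le t\}\ge ct^{d-p}$ for all small $t$.

Its *inside* is $I=\{w:|\psi(w)|<1\}$. This is a subset of $B(0,2)$ of positive volume.

**Lemma 6 (Gadgets).** *(a) There are gadgets with distortion arbitrarily close to one. (b) There are gadgets with $\operatorname{vol}I/\operatorname{vol}P$ arbitrarily small.*

**Proof.** (a) Write a given rotation as $O=e^S$, with $S$ skew-symmetric. Choose a smooth $\vartheta:(0,\infty)\to[0,1]$ that equals $1$ near zero, vanishes on $[1/4,\infty)$, and satisfies $\|S\|\,|t\,d\vartheta/dt|\le\varepsilon$. This is possible because $\int_0^{1/4} dt/t$ diverges.

The *twist* $z\mapsto e^{\vartheta(|z|)S}z$ preserves $|z|$. It equals $O$ near the origin and the identity outside $B(0,1/4)$. Its derivative has norm at most $1+\varepsilon$. The same holds for its inverse, which is the twist with $-S$.

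Follow $\iota$ by two twists with disjoint supports, and call the result $\psi_1$.

- The first is centered at $0$. Its rotation is chosen so that $O\iota(\mathbb R^d)$ contains $\{0\}\times\mathbb R^p$, which is possible since $p\le d$.
- The second is centered at $\iota(e_1)$. It rotates the plane of coordinates $1$ and $d+1$ by a right angle.

Then $\psi_1$ has distortion at most $(1+\varepsilon)^4$ and satisfies (G1), (G2) and (G4). Near $e_1$, it is an isometry into the tangent plane of the unit sphere of $\mathbb R^{d+1}$. So $|\psi_1(w)|^2=1+|w-e_1|^2$ there.

It follows that $g=\psi_1/|\psi_1|-\psi_1$ is smooth near $e_1$, and that $g$ and its derivative vanish at $e_1$. Let $\chi_0$ be a smooth cutoff, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Put
$$\psi(w)=\psi_1(w)+\chi_0\big((w-e_1)/t\big)\,g(w).$$
The added term has Lipschitz constant $O(t)$ and takes values in $\mathbb R^{d+1}\times\{0\}$. For small $t$ we obtain a gadget with $P=B(e_1,t)$. Its distortion tends to one as $\varepsilon,t\to0$.

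(b) Take any gadget. Precompose it with a diffeomorphism of $\mathbb R^d$ that is the identity outside $B(0,2)$ and maps $B(0,2-t)$ onto $P$. The result is a gadget with ball $B(0,2-t)$, and its inside lies in $B(0,2)\setminus B(0,2-t)$. Let $t$ be small. $\square$

For a gadget, define
$$\beta=\frac{e^{-2\cdot3^d}}{12\cdot3^d}\,\tau\operatorname{vol}P,\qquad\alpha=\frac{\operatorname{vol}I}{\operatorname{vol}I+\beta}<1 .$$

**Lemma 7 (Biasing the vote).** *Take a gadget of distortion less than $D$. Let $\alpha_1>\alpha$, let $v_0$ be an interior point of $V$, and let $U$ be a neighborhood of $v_0$. W.h.p. there are $\varphi\in\Phi(D,m)$ and $Z\subseteq U$ such that*
$$1-\hat\eta_\varphi(v)\le\alpha_1\tilde\eta_0(v_0)\qquad\text{for all }v\in Z.$$
*Moreover, $Z$ has volume at least $ck^{p/d-1}$ and contains at least $cnk^{p/d-1}$ samples of label $1$.*

**Proof.** Choose $\theta\in(0,1/4)$ with $(1+\theta)^3\alpha\le\alpha_1$ and $4\theta\operatorname{vol}I\le\beta$. Shrink $U$ to a cube on which $f/f(v_0)$ and $\tilde\eta_0/\tilde\eta_0(v_0)$ lie in $[1-\theta,1+\theta]$. Define $N,\rho,\delta$ by
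$$N=\frac{k}{\operatorname{vol}I+\beta},\qquad nf(v_0)\rho^d=N,\qquad\delta=N^{-1/d}.$$

Let $K$ be a large constant. The *sites* are the points $o$ of a grid of spacing $K\rho$ for which $B(o,2\rho)\subseteq U$. There are $\Theta(n/k)$ sites. Near a site $o$ we use the local coordinate $w=(v-o)/\rho$. In this coordinate, the expected number of samples per unit volume of $B(0,2)$ is between $(1-\theta)N$ and $(1+\theta)N$.

*Step 1: the representation.* Let $u(w)$ be the minimum of $\delta$ and the distance from $w$ to the nearest sample of label $0$. Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(1/2,3/2)$ and has $\chi(1)=1$. Put
$$\psi_o=\big(1-\lambda\,\chi(|\psi|)\,u\big)\psi .$$
The map $\chi(|\psi|)\psi$ is bounded and Lipschitz. The function $u$ is $1$-Lipschitz and at most $1$. So $\psi_o-\psi$ is $C\lambda$-Lipschitz, whatever the sample. Fix $\lambda>0$ so small that all the $\psi_o$ have common Lipschitz bounds $L_-\le1\le L_+$ with $L_+/L_-<D$.

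Set $\varphi(v)=\iota(o)+\rho\,\psi_o((v-o)/\rho)$ on each $B(o,2\rho)$, and $\varphi=\iota$ elsewhere. The bounds $L_\pm$ apply to any two points, unless they lie in the balls of two different sites. In that case they are at least $(K-4)\rho$ apart, while $|\varphi-\iota|\le C\rho$. So their distance changes by a factor $1+O(1/K)$. For large $K$ the distortion of $\varphi$ is at most $D$, and a multiple of $\varphi$ lies in $\Phi(D,m)$.

*Step 2: most sites are good.* Call a site *good* if:

1. at most $(1+\theta)^3\tilde\eta_0(v_0)N\operatorname{vol}I$ samples of label $0$ lie in $I$;
2. at least $(1-2\theta)N\operatorname{vol}I$ samples have $|\psi|\le1-\lambda\delta$;
3. at least $2\beta N$ samples in $P$ have $u=\delta$.

Conditions 1 and 2 fail with probability $o(1)$ by Chernoff's bound. For condition 2 we use that $\{|\psi|\le1-\lambda\delta\}$ increases to $I$ as $\delta\to0$.

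For condition 3, pack at least $N\operatorname{vol}P/(2\cdot3^d)$ disjoint cubes of side $3\delta$ into $P$. Count the cubes that contain exactly one sample, where that sample has label $1$ and lies in the central subcube of side $\delta$. Such a sample has $u=\delta$. For large $n$, each cube is counted with probability at least $\frac\tau2e^{-2\cdot3^d}$. So the mean count is at least $3\beta N$.

Redrawing one sample changes the count by at most two, and changes it at all with probability $O(k/n)$. By the Efron–Stein inequality, the variance is $O(k)$. So condition 3 fails with probability $O(1/k)$.

All three estimates have slack of order $k$. A site is therefore good with probability $1-o(1)$, uniformly, even after conditioning on the position and label of one sample.

*Step 3: the vote at a good site.* In local coordinates, let
$$Z_o=\{w:|\psi(w)|\le1/4,\ |\psi'(w)|\le\lambda\delta/3\}.$$
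Take $w\in Z_o$. Its feature is $x=\psi_o(w)=\psi(w)$. Define $R$ by $R^2=(1-\lambda\delta/2)^2+|x''|^2$.

Let $z$ be the feature of a sample counted in condition 2 or 3. If that sample has $|\psi|\le1/2$, then $|z-x|\le3/4<R$. Otherwise $z''=0$ and $|z'|\le1-\lambda\delta$, so
$$|z-x|^2\le(1-2\lambda\delta/3)^2+|x''|^2<R^2.$$
There are at least $N(\operatorname{vol}I+3\beta/2)\ge k+1$ such samples. Hence the KNN radius of $x$ is less than $R$.

Now let $z$ be the feature of a sample of label $0$ outside $I$. If the sample lies in the ball of another site, then $|z-x|\ge K-C>R$. If not, then $z''=0$, and $|z'|\ge1$ because $u$ vanishes at this sample. So
$$|z-x|^2\ge(1-\lambda\delta/3)^2+|x''|^2>R^2.$$
All neighbors of label $0$ therefore lie in $I$. Since $N\operatorname{vol}I=\alpha k$, condition 1 bounds their number by $\alpha_1\tilde\eta_0(v_0)k$.

*Step 4: counting.* Let $Z\subseteq U$ be the union of the sets $Z_o$ over the good sites. By (G4), each $Z_o$ has volume at least $c\rho^dk^{p/d-1}$ in $V$. By Markov's inequality, w.h.p. at least half the sites are good. This gives the volume bound.

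The number of samples of label $1$ in the union of all the $Z_o$ is binomial, with mean $\mu\ge cnk^{p/d-1}\to\infty$. By the last sentence of Step 2, the expected number of these at bad sites is $o(\mu)$. So w.h.p. at least $\mu/2$ lie in $Z$. $\square$

### B.2 Proof of the Lower Bounds in Theorem 1

By Lemma 6(a), there is a gadget of distortion less than $D$. Fix $\alpha_1\in(\alpha,1)$. Choose $\gamma_0>0$ with
$$\alpha_1(1-\zeta+2\gamma_0)\le1-\zeta\qquad\text{and}\qquad\zeta-2\gamma_0>\tau_{01}.$$
By A2 and A3, some interior point $v_0$ has $\tilde\eta_1(v_0)=\zeta-2\gamma_0$. Apply Lemma 7 with $U=\{\tilde\eta_1<\zeta-\gamma_0\}$. Then $\hat\eta_\varphi\ge\zeta$ on $Z$.

By Lemma 1, every sample of label $1$ in $Z$ is collected, and each is a $\gamma_0$-mistake. There are at least $cnk^{p/d-1}$ of them. This is the lower bound in parts 2, 3 and 4. $\square$

### B.3 Proofs of the Corollaries

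**Proof of Corollary 1.** If $m=d$, Theorem 1 shows that for each $\gamma>0$, w.h.p. every collected sample has $\tilde\eta_{\tilde y_j}(v_j)>\zeta-\gamma$. The first claim follows because $h_i$ is continuous and increasing.

If $m>d$, Lemma 6(b) gives a gadget with $\alpha<1-\zeta$. Let $D$ exceed its distortion. Apply Lemma 7 with $\alpha_1=1-\zeta$, with $U=\{\eta_1<\varepsilon\}$, and with any interior $v_0\in U$. W.h.p. some sample of label $1$ in $U$ is collected. Its purity is at most $\varepsilon/\tau$, and $\varepsilon$ is arbitrary.

For part 2, we have
$$|\mathcal C_\varphi\triangle\,\mathcal C^*|\le\mathrm{Err}_\gamma+\#\{j:|\tilde\eta_{\tilde y_j}(v_j)-\zeta|<\gamma\}.$$
Divide by $n$, let $n\to\infty$, and then let $\gamma\to0$. The claim about average purity follows because $|\mathcal C^*|/n$ has a positive limit. $\square$

**Proof of Corollary 2.** If $m\ge2d+1$, the set $Z$ of Section B.2 has volume at least $c$. The error on it is at least $\gamma_0$.

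Let $m\le2d$. In each block, take a maximal $n^{-1/d}$-separated subset of $\{v:|\hat\eta_\varphi(v)-\tilde\eta_1(v)|\ge\gamma\}$. Apply Lemmas 2 and 3 to it as in Section A.3. If $m=d$, the subset is empty.

Otherwise, a fixed fraction of its image lies within $Cn^{-1/d}$ of a $p$-flat, where $p=m-d-1<d$. The image is $n^{-1/d}$-separated and has diameter $O(r)$, so it has $O(k^{p/d})$ points. Summing over blocks, the error is below $\gamma$ outside a set of volume $O(k^{p/d-1})=o(1)$. This bound is uniform in $\varphi$, and $\gamma$ is arbitrary. $\square$

### B.4 Proof of Theorem 2

We use the **disc theorem** ([15]; [11, Ch. 8, Theorem 3.1]). Let $g_0,g_1$ be smooth embeddings of the closed $d$-disc in a connected $m$-manifold without boundary, where $d<m$. Then $g_1=\Psi\circ g_0$ for some compactly supported diffeomorphism $\Psi$ of the manifold.

*Step 1: the target configuration.* Let $q=m-d-1\ge d$, and write $\mathbb R^m=\mathbb R^{d+1}\times\mathbb R^q$. We use the Gilbert–Varshamov argument. By Hoeffding's inequality, a Hamming ball of radius $q/3$ covers at most a fraction $e^{-q/18}$ of $\{\pm q^{-1/2}\}^q$. Greedy selection thus gives $L\ge e^{q/18}$ unit vectors $\xi_1,\dots,\xi_L\in\mathbb R^q$ at mutual distance at least $2/\sqrt3$. Define the disjoint sets
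$$\Sigma_i=\{(z',0):|z'|=\tfrac1{10},\ (2i-1)z'_1>0\}\quad(i=0,1),$$
$$\Xi_l=\{(0,z''):|z''-\xi_l|<\tfrac1{100}\}\quad(1\le l\le L).$$
Each contains a smoothly embedded closed $d$-disc. A point of $\Xi_l$ is at distance less than $1.02$ from all of $\Sigma_0\cup\Sigma_1$. It is at distance more than $1.13$ from every other $\Xi_{l'}$.

*Step 2: a map that ignores the labels.* Measure volume in units of $k/n$. Tile all but a vanishing fraction of $V$ with cubic *cells* of volume $6/(a\tau)+L\kappa/(4b)$. Cut each cell in the same way into two slabs of volume $3/(a\tau)$ and $L$ slabs of volume $\kappa/(4b)$.

In the interior of each slab choose a smooth closed $d$-disc, so that the *remainder* of the cell has volume at most $\kappa/(4b)$. Call the first two discs the *hubs* $H_0,H_1$, and the others the *satellites* $Y_1,\dots,Y_L$. Since $a\le1\le b$, each hub has volume at least $2/(a\tau)$. Up to scale, this pattern does not depend on $n$ or $k$.

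Rescale one cell to $[0,1]^d$, and let $\Omega=(0,1)^d\times(-1,1)^{m-d}$. Place the configuration of Step 1, shrunk by a factor ten, at the center of $\Omega$. There is a diffeomorphism $\Psi$, compactly supported in $\Omega$, that maps each $\iota(H_i)$ into the copy of $\Sigma_i$ and each $\iota(Y_l)$ into the copy of $\Xi_l$. To construct it, apply the disc theorem to one disc at a time, in the complement of the discs already placed. This complement is connected because the discs have codimension at least two.

Use a rescaled copy of $\Psi$ over each cell. The copies have disjoint supports. Together they form a diffeomorphism of $\mathbb R^m$ whose derivative and inverse derivative are bounded independently of $n$ and $k$. Composing it with $\iota$ gives a map $\varphi_0$ of distortion at most some constant $D_0/2$.

*Step 3: sample counts.* By Chernoff's bound and A4, w.h.p. the following holds in every cell.

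- The hub $H_i$ contains at least $k$ samples of label $i$. The mean is at least $2k$.
- Each satellite, together with the remainder, contains fewer than $\kappa k$ samples. The mean is at most $\kappa k/2$.

Let $J$ be the set of samples in satellites. The hubs and the remainder fill at most a fraction $28b/(a\tau\kappa L)$ of each cell. Since $f\le b$, the bound on $|J|$ follows from Chebyshev's inequality.

*Step 4: choosing the votes.* Given $T\subseteq J$, put $i_j=\tilde y_j$ for $j\in T$, and $i_j=1-\tilde y_j$ for $j\in J\setminus T$. In each cell, use the coordinates of Step 1 and make the following moves.

- A sample of label $i$ in $H_i$ has feature $(\omega/10,0)$ for a unit vector $\omega$. Move it to $((\frac1{10}-t)\omega,0)$.
- A sample $j\in J$ has feature $(0,z'')$. Move it to $((2i_j-1)te_1,z'')$.

All other samples stay fixed. The displacement is $t$ times a function on a finite set, and that function has a Lipschitz extension to $V$. For small $t>0$ we therefore get a map $\varphi$ of distortion at most $D_0$.

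Fix $j\in J$ and a hub sample in its cell. Let $u=1$ if the hub sample was moved, and $u=0$ otherwise. Their squared distance is
$$|z''|^2+\frac1{100}-\frac t5\big(u+(2i_j-1)\omega_1\big)+O(t^2).$$
The quantity in parentheses exceeds $1$ exactly for the samples of label $i_j$ in $H_{i_j}$. For small $t$, these samples are strictly closer to $j$ than all other hub samples. By Step 1, they are also closer than the samples in other satellites. Samples outside the cell have features outside $\Omega$, at distance more than $3$ in these coordinates.

There are at least $k$ samples of label $i_j$ in $H_{i_j}$. So every other neighbor of $j$ lies in its own satellite or in the remainder, and there are fewer than $\kappa k$ of those. Label $i_j$ thus receives a share above $1-\kappa\ge\zeta$, and the other label a share below $\kappa\le\zeta$. By Lemma 1, sample $j$ is collected exactly when $i_j=\tilde y_j$, that is, when $j\in T$. $\square$
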